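\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The complexity of continuous ordered median location with arbitrary weights and $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the continuous single facility ordered median problem with $\ell_p$ norms, when the dimension is part of the input and the nonnegative lambda weights are arbitrary. We attach to each weight vector an easily computed integer $\kappa$ and prove that it governs the difficulty of the problem. With $n$ demand points and convex constraints, a global optimum is found among the solutions of $n^{\kappa}$ explicit convex programs. Conversely, for \emph{every} weight vector and every rational or infinite $p$, the linearly constrained problem encodes 3-satisfiability with $\Omega(\kappa)$ clauses. Under the exponential time hypothesis its complexity therefore lies between $2^{\Omega(\kappa)}$ and $n^{\kappa}$, up to polynomial factors. The convex problems are the case $\kappa=0$, and the result gives new polynomially solvable families of non-convex problems.
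\end{abstract}

\section{Introduction}

Many objective functions in continuous location add up distances with weights that depend on their ranks. The Fermat--Weber problem weighs all distances equally and the center problem looks only at the largest. The $k$-centrum, the cent-dian, the quantiles and the trimmed means are other examples. The ordered median problem \cite{NP05} contains all of them: the distances from the facility to $n$ demand points are sorted from largest to smallest, and the $k$-th one is multiplied by $\lambda_k$. Since these models share one statement, it is natural to ask for one algorithm, and to ask for which vectors $\lambda$ it can be efficient.

For non-increasing weights the objective is convex and the answer is known. Blanco, Puerto and El Haj Ben Ali \cite{BPE14} wrote the problem as a semidefinite program, in any dimension and for any rational $p$, and deduced its polynomial solvability. The conic representations of the norms and their complexity were studied further in \cite{BM23,BMM25}. The corresponding linear models for ordered weighted averages are in \cite{OS03,OT03}.

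Much less is known for other weights. In low dimension one can enumerate the regions on which the order of the distances is constant \cite{NP05} or use geometric branch and bound \cite{DN09}. In any dimension there is a convergent hierarchy of semidefinite relaxations \cite{BEP13}, without a polynomial bound on its cost. On the negative side, Shenmaier \cite{Sh15} proved that finding the smallest Euclidean ball containing $k$ of the points is NP-hard. Related hardness results are known for value-at-risk \cite{BR07} and for rank regression with general scores \cite{CRAH22}. These results either concern particular weights or let the reduction choose them. To our knowledge, no criterion was available to tell whether a given weight vector is easy or hard.

Monotonicity is not that criterion. Minimizing the sum of all the distances except the median one is NP-hard, as we shall see. However, if the distances above the median are counted twice, the problem becomes polynomially solvable, although its weights are still not monotone.

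Our goal is to classify the whole family. We define a number $\kappa(\lambda)$ by comparing averages of the weights on the two sides of each place where they increase. We prove that the problem reduces to $n^{\kappa(\lambda)}$ convex programs, and that for every $\lambda$ it is as hard as 3-satisfiability with $\Omega(\kappa(\lambda))$ clauses. Thus it is polynomial when $\kappa$ is bounded and NP-hard when $\kappa\ge n^{\delta}$ for some $\delta>0$. Under the exponential time hypothesis, it is solvable in quasi-polynomial time if and only if $\kappa$ is polylogarithmic. For $1<p<\infty$ the lower bound needs just one linear equation on the facility. This equation cannot always be removed, but we remove it under a mild condition on the first four weights.

The paper has six sections. Section \ref{s:2} defines $\kappa$ and states the main theorem. Section \ref{s:3} gives the algorithm, and Section \ref{s:4} gives the lower bounds and the resulting classification. Section \ref{s:5} shows that, for $1<p<\infty$, a fixed relative error needs only polynomially many convex programs whatever the weights. Section \ref{s:6} contains the conclusions.

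\section{A measure of non-convexity for the ordered median problem}\label{s:2}

We are given demand points $a_1,\dots,a_n\in\R^d$, positive weights $\omega_1,\dots,\omega_n$, a nonempty closed convex set $\K\subseteq\R^d$ and a vector $\lambda\in\R^n_+$. For $z\in\R^n$, let $z_{(1)}\ge\dots\ge z_{(n)}$ be its sorted entries and put $f(z)=\sum_k\lambda_kz_{(k)}$. The ordered median problem is
\begin{equation}\label{pb}
\min_{x\in\K} f(z(x)),\qquad z_i(x)=\omega_i\|x-a_i\|_p .
\end{equation}
We write $\Lambda_j=\lambda_1+\dots+\lambda_j$, with $\Lambda_0=0$, and $\bar\lambda=\max_k\lambda_k$. The Euclidean norm is $|\cdot|$, the indicator vector of a set $S$ is $\one_S$, and $y(S)=\sum_{i\in S}y_i$.

The function $f$ is non-decreasing in each variable and positively homogeneous, and it satisfies $f(z+t\one)=f(z)+t\Lambda_n$. In particular it is $\Lambda_n$-Lipschitz for the maximum norm. Given $x_0\in\K$, every point outside the box
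\begin{equation}\label{box}
\|x-x_0\|_\infty\le 2\max_i\|x_0-a_i\|_1
\end{equation}
is farther than $x_0$ from all the demand points. Hence the minimum in \eqref{pb} is attained in this box.

\begin{definition}
A pair of integers $(k,s)$ with $1\le s\le\min\{k,n-k\}$ is a \emph{dip} of $\lambda$, of \emph{radius} $s$, if
\begin{equation}\label{dip}
\frac{\lambda_{k-i+1}+\dots+\lambda_k}{i}<\frac{\lambda_{k+1}+\dots+\lambda_{k+j}}{j}\qquad\text{for all }i,j=1,\dots,s .
\end{equation}
Its \emph{window} is $\{k-s+1,\dots,k+s\}$. A position is \emph{critical} if it lies in the window of some dip. We denote by $D$ the set of critical positions and put $\kappa(\lambda)=\#D$.
\end{definition}

Equivalently, $(k,s)$ is a dip if, for some $\theta$, the function $j\mapsto\Lambda_j-\theta j$ has $k$ as its unique minimizer on $\{k-s,\dots,k+s\}$. The pair $(k,1)$ is a dip exactly when $\lambda_k<\lambda_{k+1}$, so $\kappa(\lambda)=0$ exactly when $\lambda$ is non-increasing. The set $D$ can be computed from \eqref{dip} in polynomial time.

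In complexity statements the data are rational and $p$ is fixed, either rational or infinite. A \emph{formula} is a conjunction of clauses, each with three literals on distinct variables.

\begin{theorem}\label{t:main}
Let $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] For any $\lambda\ge0$ and any polyhedron $\K$, a feasible point of Problem \eqref{pb} with value within $\varepsilon$ of the optimum can be computed in time $n^{\kappa(\lambda)}$ times a polynomial in the input size and $\log(1/\varepsilon)$.
\item[(b)] There is a polynomial algorithm that takes any $\lambda\in\Z^n_+$ and any formula with $h$ clauses, where $20(h+1)\le\kappa(\lambda)$, and returns rationals $\tau_0<\tau_1$ and an instance of \eqref{pb} with this $\lambda$ and $d\le3n$. The optimal value is at most $\tau_0$ if the formula is satisfiable and at least $\tau_1$ otherwise. All $\omega_i$ equal $1$. The set $\K$ is a hyperplane if $1<p<\infty$ and a polytope if $p\in\{1,\infty\}$.
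\item[(c)] If $1<p<\infty$, $\lambda_1\ge\lambda_2\ge\lambda_3\ge\lambda_4$ and $\lambda_1>0$, then (b) also holds with $\K=\R^d$ and suitable weights $\omega_i$.
\end{enumerate}
In (b) and (c), $\tau_1/(\tau_1-\tau_0)$ is bounded by a polynomial in $n$ and $\bar\lambda$.
\end{theorem}

\begin{example}\label{ex}
The following values are read off from \eqref{dip}.
\begin{center}
\begin{tabular}{ll}
\hline
Weights & $\kappa(\lambda)$\\ \hline
Weber, center, $k$-centrum, cent-dian & $0$\\
Hurwicz criterion $(\alpha,0,\dots,0,1-\alpha)$, $0<\alpha<1$, $n\ge3$ & $2$\\
$k$-th largest distance & $2\min\{k-1,n-k+1\}$\\
trimmed mean that drops the $k$ largest distances & $2\min\{k,n-k\}$\\
$(1,\dots,1,0,1,\dots,1)$, zero in position $k$ & $2\min\{k,n-k\}$\\
$(1+c,\dots,1+c,0,1,\dots,1)$, zero in position $k$, $c>0$ & $2\min\{\lceil1/c\rceil,k,n-k\}$\\ \hline
\end{tabular}
\end{center}
Take $k=\lfloor n/2\rfloor$ in the last two rows. The first of them is NP-hard, and the second is polynomially solvable for every fixed $c>0$. So the difficulty depends on the sizes of the weights, and not only on where they increase.
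\end{example}

\section{Solving non-convex ordered median problems by convex programming}\label{s:3}

Everything in this section remains valid if each demand point has its own $\ell_p$ norm.

A \emph{placement} is an injective map $\pi:D\to\{1,\dots,n\}$. It is a guess of the demand point that occupies each critical position, and there are at most $n^{\kappa(\lambda)}$ placements. A set $S\subseteq\{1,\dots,n\}$ is \emph{consistent} with $\pi$ if, for every $k\in D$, we have $\pi(k)\in S$ exactly when $k\le\#S$. We define
\begin{equation}\label{gpi}
\begin{gathered}
Y_\pi=\{y\in[0,\bar\lambda]^n:\ y(S)\le\Lambda_{\#S}\ \text{ for all $S$ consistent with }\pi\},\\
g_\pi(z)=\max_{y\in Y_\pi}\ip{y}{z}.
\end{gathered}
\end{equation}
The function $g_\pi$ is convex and non-decreasing. When $D$ is empty, \eqref{gpi} is the classical polymatroid description of $f$ on $\R^n_+$ (see \cite{Lo83}).

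A placement does not say which of the remaining points lie above the critical positions and which lie below. There may be exponentially many possibilities. The next lemma shows that they need not be examined, because the multipliers at a local minimum are automatically monotone outside $D$.

\begin{lemma}\label{l:mult}
Let $z,y\in\R^n$ satisfy, for every $u\in\R^n$,
\begin{equation}\label{sub}
f(z+tu)\ge f(z)+t\ip{y}{u}-o(t)\qquad\text{as }t\downarrow0 .
\end{equation}
Let $\sigma$ be a permutation with $z_{\sigma(1)}\ge\dots\ge z_{\sigma(n)}$, in which equal entries of $z$ are listed in non-increasing order of $y$. Let $\pi$ be the restriction of $\sigma$ to $D$. Then $y\in Y_\pi$ and $\ip{y}{z}=f(z)$.
\end{lemma}

\begin{proof}
Raising one entry of a vector by $t$ raises $f$ by an amount in $[0,\bar\lambda t]$. Taking for $u$ the coordinate vectors and their opposites, we get $0\le y_i\le\bar\lambda$.

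Put $T_j=\{\sigma(1),\dots,\sigma(j)\}$, with $T_0=\emptyset$. The identity $f(z+t\one_{T_j})=f(z)+t\Lambda_j$ holds for $t\ge0$. It also holds for small negative $t$ if $j=n$ or $z_{\sigma(j)}>z_{\sigma(j+1)}$. Hence \eqref{sub} gives
\begin{equation}\label{touch}
y(T_j)\le\Lambda_j\ \text{ for all }j,\quad\text{with equality if }j=n\text{ or }z_{\sigma(j)}>z_{\sigma(j+1)} .
\end{equation}
Summation by parts now yields $\ip{y}{z}=f(z)$.

We claim that if $i<l$ and $y_{\sigma(i)}<y_{\sigma(l)}$, then $i$ or $l$ is critical. Choose $\theta$ strictly between these two values so that the numbers $\phi(j)=y(T_j)-\theta j$, $j=0,\dots,n$, are distinct. Let $k$ minimize $\phi$ on $\{i-1,\dots,l\}$. Since $\phi(i)<\phi(i-1)$ and $\phi(l-1)<\phi(l)$, we have $i\le k\le l-1$. Comparing $\phi(k)$ with $\phi(k\pm1)$ shows that $y_{\sigma(k)}<\theta<y_{\sigma(k+1)}$. By the rule used to break ties, $z_{\sigma(k)}>z_{\sigma(k+1)}$. Therefore, by \eqref{touch},
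\[
\Lambda_j-\theta j\ \ge\ \phi(j)\ >\ \phi(k)\ =\ \Lambda_k-\theta k\qquad\text{for } i-1\le j\le l,\ j\ne k .
\]
So $(k,s)$ is a dip for $s=\min\{k-i+1,\,l-k\}$, and its window contains $i$ or $l$. This proves the claim.

Finally, let $S$ be consistent with $\pi$ and let $j=\#S$. The sets $S$ and $T_j$ contain the same points of $\pi(D)$, and hence the same number of other points. By the claim, $y_{\sigma(k)}$ is non-increasing along the positions $k\notin D$. So, among the points outside $\pi(D)$, those in $T_j$ carry the largest values of $y$. We conclude that $y(S)\le y(T_j)\le\Lambda_j$.
\end{proof}

For a placement $\pi$ and $\delta\ge0$ we consider the convex problem
\begin{equation}\label{ppi}
\min_{x\in\K}\ G_{\pi,\delta}(x),\qquad G_{\pi,\delta}(x)=g_\pi(z(x))+\tfrac{\delta}{2}|z(x)|^2 .
\end{equation}

\begin{theorem}\label{t:struct}
\emph{(a)} For every $\delta>0$ there are a placement $\pi$ and a global minimizer $x^*$ of $f(z(x))+\frac\delta2|z(x)|^2$ on $\K$ such that
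\begin{equation}\label{growth}
G_{\pi,\delta}(x)\ \ge\ G_{\pi,\delta}(x^*)+\tfrac\delta2|z(x)-z(x^*)|^2\qquad\text{for all }x\in\K .
\end{equation}
\emph{(b)} There is a placement $\pi$ with the following property. Among the minimizers of $G_{\pi,0}$ on $\K$, those with the least $|z(x)|$ are optimal solutions of Problem \eqref{pb}.
\end{theorem}

\begin{proof}
(a) The set $Z=\{z\in\R^n: z\ge z(x)\text{ for some }x\in\K\}$ is convex, closed and contained in $\R^n_+$. For $\mu=1,2,\dots$, let $z^\mu$ be a global minimizer on $\R^n$ of the coercive function
\[
f(z)+q_\mu(z),\qquad q_\mu(z)=\tfrac\delta2|z|^2+\mu\,\mathrm{dist}(z,Z)^2 .
\]
The function $q_\mu$ is differentiable, so $z^\mu$ and $y^\mu=-\nabla q_\mu(z^\mu)$ satisfy \eqref{sub}. Since $\mathrm{dist}(\cdot,Z)^2$ is convex, nonnegative and zero on $Z$, we also have
\begin{equation}\label{vi}
\ip{y^\mu+\delta z^\mu}{z-z^\mu}\ge0\qquad\text{for all }z\in Z .
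\end{equation}

For every $z\in Z$ we have $f(z^\mu)+q_\mu(z^\mu)\le f(z)+\frac\delta2|z|^2$. It follows that the $z^\mu$ are bounded, and that each limit point lies in $Z$ and minimizes $f+\frac\delta2|\cdot|^2$ there. The $y^\mu$ are bounded by Lemma \ref{l:mult}. We pass to a subsequence along which $(z^\mu,y^\mu)\to(z^*,y)$ and the permutation $\sigma$ of that lemma is constant. Let $\pi$ be its restriction to $D$. Then $y\in Y_\pi$, $\ip{y}{z^*}=f(z^*)$, the permutation $\sigma$ sorts $z^*$, and \eqref{vi} holds for $(z^*,y)$.

Since $z^*\ge0$ is sorted by $\sigma$, we can write $z^*=\sum_j\theta_j\one_{T_j}$ with $\theta_j\ge0$. The sets $T_j$ are consistent with $\pi$, so
\[
g_\pi(z^*)\le\sum_j\theta_j\Lambda_j=f(z^*)=\ip{y}{z^*}.
\]
Together with $y\in Y_\pi$, this gives $g_\pi(z)\ge g_\pi(z^*)+\ip{y}{z-z^*}$ for all $z$. Adding $\frac\delta2|z|^2$ and using \eqref{vi}, we obtain
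\[
g_\pi(z)+\tfrac\delta2|z|^2\ \ge\ g_\pi(z^*)+\tfrac\delta2|z^*|^2+\tfrac\delta2|z-z^*|^2\qquad\text{for all }z\in Z .
\]
The function $f+\frac\delta2|\cdot|^2$ is strictly increasing in each variable on $\R^n_+$. Hence $z^*=z(x^*)$ for some $x^*\in\K$, and \eqref{growth} follows.

(b) Let $x_\delta$ be the point given by (a). Comparison with an optimal solution $\hat x$ of \eqref{pb} shows that $|z(x_\delta)|\le|z(\hat x)|$. So there is a sequence $\delta\downarrow0$ along which $\pi$ is constant and $x_\delta\to\bar x$. The point $\bar x$ minimizes both $f(z(\cdot))$ and $G_{\pi,0}$ on $\K$. For any minimizer $x'$ of $G_{\pi,0}$, inequality \eqref{growth} gives $|z(x_\delta)|\le|z(x')|$, and thus $|z(\bar x)|\le|z(x')|$. Suppose that equality holds. The midpoint of $\bar x$ and $x'$ is again a minimizer, and its vector $z$ is at most $\frac12(z(\bar x)+z(x'))$. Strict convexity of $|\cdot|^2$ forces $z(x')=z(\bar x)$, so $x'$ is optimal for \eqref{pb}.
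\end{proof}

Although $Y_\pi$ has exponentially many constraints, Problem \eqref{ppi} has a compact formulation.

\begin{lemma}\label{l:compact}
For every $z\in\R^n$, $g_\pi(z)$ is the optimal value of the linear program
\begin{align*}
\min\quad&\sum_{j=1}^n\Lambda_j\theta_j+\bar\lambda\sum_{i=1}^n r_i\\
\text{s.t.}\quad& r_i+\sum_{j=1}^nX_{ij}\ge z_i,\quad r_i\ge0, && i=1,\dots,n,\\
&0\le X_{ij}\le\theta_j, && i,j=1,\dots,n,\\
&\sum_{i=1}^nX_{ij}=j\,\theta_j, && j=1,\dots,n,\\
&X_{\pi(k)j}=0\ \ (j<k),\quad X_{\pi(k)j}=\theta_j\ \ (j\ge k), && k\in D .
\end{align*}
\end{lemma}

\begin{proof}
By linear programming duality, $g_\pi(z)$ is the minimum of $\sum_S\Lambda_{\#S}\theta_S+\bar\lambda\sum_ir_i$ subject to $r+\sum_S\theta_S\one_S\ge z$ and $r,\theta\ge0$, where $S$ runs over the consistent sets. The indicator vectors of the consistent sets of size $j$ are the vertices of a face of the integral polytope $\{u\in[0,1]^n:\sum_iu_i=j\}$. This face is obtained by fixing the coordinates in $\pi(D)$. It remains to substitute $\theta_j=\sum_{\#S=j}\theta_S$ and $X_{\cdot j}=\sum_{\#S=j}\theta_S\one_S$.
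\end{proof}

Thus \eqref{ppi} consists of $O(n^2)$ linear constraints, the constraints $x\in\K$ and $z_i\ge\omega_i\|x-a_i\|_p$, and a convex quadratic objective. With the representation of the norms in \cite{BPE14}, it is a semidefinite program whenever $p$ is rational and $\K$ is semidefinite representable.

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Compute a point $x_0\in\K$ and intersect $\K$ with the box \eqref{box}. Let $M\ge1$ be a bound for $|z(x)|$ on the box, of polynomial bit size. Put $\delta=\varepsilon/M^2$, and choose $\eta>0$ of polynomial bit size with $|\lambda|\sqrt{2\eta/\delta}\le\varepsilon/4$.

For each placement $\pi$, compute a point $x_\pi\in\K$ that solves \eqref{ppi} to accuracy $\eta$. This takes polynomial time with the ellipsoid method \cite{GLS88}. Indeed, $\K$ is a rational polytope, and $G_{\pi,\delta}$ is convex, has a Lipschitz constant of polynomial bit size on the box, and can be evaluated to any precision by Lemma \ref{l:compact}.

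For the placement of Theorem \ref{t:struct}(a), inequality \eqref{growth} gives $|z(x_\pi)-z(x^*)|\le\sqrt{2\eta/\delta}$. Moreover $f(z(x^*))$ exceeds the optimum by at most $\delta M^2/2=\varepsilon/2$. So $f(z(x_\pi))$ is within $3\varepsilon/4$ of the optimum. We evaluate $f(z(x_\pi))$ to accuracy $\varepsilon/8$ for every placement and return the best point.
\end{proof}

For $p\in\{1,\infty\}$, Theorem \ref{t:struct}(b) even gives an exact solution, with one linear program and one convex quadratic program for each placement.

\begin{remark}
The candidates must be compared through the true objective, because $g_\pi$ is not an upper bound for $f$. For instance, let $\lambda=(2,2,0,1,1)$, so that $D=\{3,4\}$, and let $\pi(3)=3$ and $\pi(4)=4$. The vector $z=\one_{\{1,2,3\}}+\one_{\{1,3,5\}}$ has $g_\pi(z)\le2\Lambda_3=8$ and $f(z)=9$. In this respect the method differs from the usual enumeration of outliers, which writes $f$ as a minimum of convex functions.
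\end{remark}

\section{Hard ordered median problems}\label{s:4}

In this section $\lambda$ is an integer vector. The notation $O^*(\cdot)$ hides factors that are polynomial in $n$ and $\bar\lambda$ and may depend on $p$. Every number that is chosen ``large enough'' or ``small enough'' can be taken to be such a polynomial or its reciprocal.

We start with three observations.

\emph{Disjoint windows.} Take a minimal family of windows that covers $D$ and order it from left to right. The odd-numbered windows are pairwise disjoint, and so are the even-numbered ones. One of these two families covers at least half of $D$. Hence there are dips with disjoint windows whose radii add up to some $m\ge\kappa(\lambda)/4$.

\emph{Formulas as equations.} Suppose that a formula has $h$ clauses and that $m\ge5h+1$. Introduce a sign $u_0$ that stands for ``true'', a sign for each variable, and two slack signs for each clause. A negated variable is represented by the opposite sign. For each clause, require that its three literals and its two slacks add up to $u_0$. The slacks can achieve this unless all three literals equal $-u_0$. We obtain an $h\times m$ matrix $A$, with six entries $\pm1$ in each row and zeros elsewhere, such that
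\[
\text{the formula is satisfiable}\iff Au=0\ \text{ for some }u\in\{-1,1\}^m .
\]

\emph{Folding the windows.} Partition the positions into the chosen windows and singletons. Given $L>0$, let $c\in\R^n$ be constant on each part, drop by $L$ from each part to the next, and end with $c_n=0$. Attach variables $t_1,\dots,t_s$ to each chosen dip $(k,s)$, so that there are $m$ variables in all. Let $v(t)\in\R^n$ be obtained from $c$ by adding $t_j$ in position $k-s+j$ and subtracting $t_j$ in position $k+s+1-j$. For this dip put
\[
M_j=\sum_{i=1}^j(\lambda_{k-s+i}-\lambda_{k+s+1-i}),\qquad j=0,\dots,s .
\]
Condition \eqref{dip}, applied with equal lengths on both sides, and integrality give
\begin{equation}\label{Mmin}
M_j\ge M_s+1\qquad\text{for }0\le j<s .
\end{equation}
Let $r_1\ge\dots\ge r_s$ be the sorted values of $|t_1|,\dots,|t_s|$, and let $r_{s+1}=0$. If $\|t\|_\infty\le L/2$, sorting $v(t)$ does not mix different parts, and therefore
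\begin{equation}\label{fold}
f(v(t))=f(c)+\sum_{\text{dips}}\ \sum_{j=1}^sM_j(r_j-r_{j+1}) .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}(b) for $p\in\{1,\infty\}$]
Take $L=2$ and $\K=\{v(t):t\in[-1,1]^m,\ At=0\}\subset\R^n$. Each inner sum in \eqref{fold} is a convex combination of $M_0=0,M_1,\dots,M_s$ in which $M_s$ has weight $r_s$. It equals $M_s$ if $r_s=1$, and by \eqref{Mmin} it is always at least $M_s+1-r_s$.

If the formula is satisfiable, the minimum of $f$ on $\K$ is thus $f(c)+\sum_{\text{dips}}M_s$. If it is not, every feasible $t$ has an entry with $|t_j|\le5/6$. Otherwise its sign vector $u$ would satisfy $\|Au\|_\infty<1$, that is, $Au=0$. So the minimum is larger by at least $1/6$.

Let $R$ be large enough and let $x\in\K$. For $p=\infty$ take $a_i=-R\one_{\{i\}}$, so that $\|x-a_i\|_\infty=R+x_i$. For $p=1$ take $a_i=R(\one-2\cdot\one_{\{i\}})$, so that $\|x-a_i\|_1=nR-\sum_jx_j+2x_i$, and note that $\sum_jx_j$ is constant on $\K$. Up to a known constant, the objective of \eqref{pb} is $f(x)$ in the first case and $2f(x)$ in the second.
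\end{proof}

For $1<p<\infty$ the curvature of the norm will take over the role of the polytope. This requires a technical lemma.

\begin{lemma}\label{l:gadget}
Suppose that $\lambda\in\Z^n_+$ has dips with disjoint windows whose radii add up to $m\ge5h+1$. Given a formula with $h$ clauses, one can compute in polynomial time a dimension $d\le3n$, a vector $\one'\in\{-1,1\}^d$ orthogonal to $\one$, a rational $\tau$ and a function
\[
\Psi(w)=\tfrac12|w|^2+f(c+Bw),\qquad w\in\R^d,
\]
with the following properties. The entries of $c$ and $B$ are rational and $O^*(1)$. The rows $b_i$ of $B$ lie in $E=\{\one,\one'\}^\perp$. The minimum of $\Psi$ is at most $\tau$ if the formula is satisfiable, and at least $\tau+\Delta$ otherwise, where $\Delta=1/(24n^5)$.
\end{lemma}

\begin{proof}
For each chosen dip, let $\bar M$ be the greatest convex minorant of $M_0,\dots,M_s$, and put $\gamma_j=\bar M_{j-1}-\bar M_j$. The sequences $M$ and $\bar M$ agree at $0$, at $s$, and at every $j$ with $\gamma_j\ne\gamma_{j+1}$. By convexity and \eqref{Mmin},
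\[
\bar\lambda\ge\gamma_1\ge\dots\ge\gamma_s\ge1/n .
\]
Moreover,
\begin{equation}\label{minorant}
\sum_{j=1}^sM_j(r_j-r_{j+1})\ \ge\ -\sum_{j=1}^s\gamma_jr_j ,
\end{equation}
with equality if $r_j=r_{j+1}$ whenever $\gamma_j=\gamma_{j+1}$.

From now on $j$ runs over all $m$ variables. We substitute $t_j=\gamma_j^3u_j$, put $\tau=f(c)-\frac12\sum_j\gamma_j^4$, and consider
\[
\Phi(u)=f(v(t))+\tfrac12\sum_j\gamma_j^4u_j^2+\tfrac12|Au|^2
\]
in the range $\|t\|_\infty\le L/2$. The number $L\ge2\bar\lambda^3$ will be fixed below. For a sign vector $u$ there is equality in \eqref{minorant}, so $\Phi(u)=\tau+\frac12|Au|^2$.

For general $u$, \eqref{fold} and \eqref{minorant} give $f(v(t))\ge f(c)-\sum_j\gamma'_j\gamma_j^3|u_j|$ for some rearrangement $\gamma'$ of $\gamma$. We complete squares and use $\sum_j(\gamma_j^4-\gamma_j^2\gamma_j'^2)=\frac12\sum_j(\gamma_j^2-\gamma_j'^2)^2$ to get
\begin{align*}
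\Phi(u)-\tau-\tfrac12|Au|^2
&\ge\sum_j\Big(\tfrac12\gamma_j^2(\gamma_j|u_j|-\gamma_j')^2+\tfrac14(\gamma_j^2-\gamma_j'^2)^2\Big)\\
&\ge\sum_j\gamma_j^2\Big(\tfrac12(\gamma_j|u_j|-\gamma_j')^2+\tfrac14(\gamma_j'-\gamma_j)^2\Big)
\ \ge\ \tfrac16\sum_j\gamma_j^4(|u_j|-1)^2 .
\end{align*}
Suppose that the formula is not satisfiable, and let $\bar u$ be a sign vector nearest to $u$. Then $|A\bar u|\ge1$. The squared operator norm of $A$ is at most $6h\le n$, so either $|Au|\ge\frac12$ or $|u-\bar u|^2\ge1/(4n)$. In both cases $\Phi(u)\ge\tau+\Delta$.

It remains to change variables. Let $d=4(m+h)\le3n$. Put $Uu=((\gamma_j^2u_j)_j,Au)\in\R^{m+h}$ and $Vu=\frac12(Uu,Uu,-Uu,-Uu)$, so that $\Phi(u)=f(v(t))+\frac12|Vu|^2$. Let $\one'$ equal $1,-1,1,-1$ on the four blocks. The range of $V$ lies in $E$, and the pseudoinverse $V^+$ has norm at most $n^2$. Define $B$ by $c+Bw=v(t)$, where $u=V^+w$. Its rows lie in $E$, do not depend on $L$, and have length at most $\beta=n^2\bar\lambda^3$.

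Put $R_0=2\Lambda_n\beta$ and $L=2\beta R_0$. If $|w|\ge R_0$, then
\[
\Psi(w)\ge f(c)+\tfrac12|w|^2-\Lambda_n\beta|w|\ge f(c)\ge\tau+\Delta .
\]
If $|w|\le R_0$, then $\|t\|_\infty\le L/2$ and $\Psi(w)\ge\Phi(V^+w)$. Since also $\Psi(Vu)=\Phi(u)$ for sign vectors $u$, the lemma follows.
\end{proof}

The minimizers of $\Psi$ lie in $E$ and have length $O^*(1)$. We shall also use the Taylor expansion of the norm at a sign vector $e\in\{-1,1\}^d$. For $1<p<\infty$ and $\|x\|_\infty\le\frac12$ it reads
\begin{equation}\label{taylor}
d^{-1/p}\|e+x\|_p=1+\frac{\ip{e}{x}}{d}+\alpha\Big(|x|^2-\frac{\ip{e}{x}^2}{d}\Big)+O(\|x\|_\infty^3),\qquad\alpha=\frac{p-1}{2d}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}(b) for $1<p<\infty$]
Apply Lemma \ref{l:gadget} and let $\K=\one^\perp$. For a small $\eta>0$, set
\[
a_i=-(1+\alpha\eta^2\xi_i)\one-\eta\Lambda_nb_i,\qquad \xi_i=2\Lambda_nc_i-\Lambda_n^2|b_i|^2 .
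\]
Choose $R=O^*(1)$ larger than $2\Lambda_n\max_i|b_i|+1$ and larger than the length of the minimizers of $\Psi$. For $x=\eta w$ with $w\in\K$ and $|w|\le R$, expansion \eqref{taylor} gives
\begin{equation}\label{dist}
d^{-1/p}\|x-a_i\|_p=1+\alpha\eta^2\big(|w|^2+2\Lambda_n(c_i+\ip{b_i}{w})\big)+O^*(\eta^3).
\end{equation}
The objective of \eqref{pb} at such a point is therefore
\[
d^{1/p}\Lambda_n\big(1+2\alpha\eta^2\Psi(w)\big)+O^*(\eta^3).
\]

Let $\eta$ be small enough. By \eqref{dist}, each of the $n$ distances is larger when $|w|=R$ than when $w=0$. By convexity this remains true for $|w|>R$, so these points can be ignored. Hence the optimal value is $d^{1/p}\Lambda_n(1+2\alpha\eta^2\min\Psi)+O^*(\eta^3)$. For $\eta$ small enough, the error is less than a quarter of the gap $2\alpha\eta^2d^{1/p}\Lambda_n\Delta$ between the two cases. We choose rational $\tau_0<\tau_1$ near the two ends of the interval that remains.
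\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
Four demand points will hold the facility near the origin, and the others will encode the formula.

Shrink or discard the chosen windows so that they avoid the first four positions. Their radii still add up to at least $\kappa(\lambda)/4-4\ge5h+1$. Apply Lemma \ref{l:gadget} to $(\lambda_5,\dots,\lambda_n)$, and denote its ordered median function by $f'$. Replace the zero rows of $B$ by small enough nonzero vectors of $E$, and take $\xi>0$ small enough. Since the minimizers have length $O^*(1)$, these perturbations preserve the gap in the following form.
\begin{itemize}
\item If the formula is satisfiable, then $\frac12|w^\circ|^2+f'(c+Bw^\circ)\le\tau+\Delta/10$ for some $w^\circ\in E$ of length $O^*(1)$.
\item Otherwise, $(\frac12-\xi)|w|^2+f'(c+Bw)\ge\tau+9\Delta/10$ for all $w\in E$.
\end{itemize}

The first four demand points are $\pm\one$ and $\pm\one'$, with weight $1$. Let $H(x)$ be $\Lambda_4/4$ times the sum of their distances to $x$. This function is convex. Since $\lambda_1\ge\dots\ge\lambda_4$, the first four terms of the objective add up to at least $H(x)$, for every $x$. Write $x=x'+x''$ with $x'\in E$ and $x''\perp E$, and put $N=2\alpha\Lambda_4d^{1/p}$. By \eqref{taylor},
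\[
H(x)=H(0)+N\big(\tfrac12|x'|^2+\tfrac14|x''|^2\big)+O^*(|x|^3).
\]
For $x\in E$, the four distances agree up to $O^*(|x|^3)$. Fix $\rho\le\frac12$ small enough that, for $|x|\le\rho$, the difference $H(x)-H(0)$ is at least both $N(\frac12-\xi)|x'|^2$ and $N|x|^2/8$.

Let $p'$ be the conjugate exponent of $p$. For each row $b_i$, choose $\nu_i$ with $\|\nu_i\|_p=1$ and $\ip{b_i}{\nu_i}=\|b_i\|_{p'}$. Given $C,\eta>0$, the remaining demand points and their weights are
\[
a_i=-\eta\,\frac{C+c_i}{\|b_i\|_{p'}}\,\nu_i,\qquad\omega_i=N\eta\|b_i\|_{p'} .
\]
By H\"older's inequality, for all $w$,
\begin{equation}\label{holder}
\omega_i\|\eta w-a_i\|_p\ \ge\ N\eta^2\big(C+c_i+\ip{b_i}{w}\big).
\end{equation}
The right side is the linearization of the left side at $w=0$. Since $\ell_p$ is uniformly smooth of power type $\min\{p,2\}$ \cite{BCL94}, the two sides differ at $w^\circ$ by $N\eta^2\,O^*(C^{1-\min\{p,2\}})$. We choose $C$ large enough, and then $\eta$ small enough.

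On the ball $|x|\le\rho$, the weighted distances in \eqref{holder} are $O^*(\eta)$, so they occupy the last $n-4$ positions. Put $H_0=H(0)+N\eta^2C(\Lambda_n-\Lambda_4)$. If the formula is satisfiable, the objective at $\eta w^\circ$ is at most $H_0+N\eta^2(\tau+\Delta/5)$. If it is not, the objective is at least $H_0+N\eta^2(\tau+9\Delta/10)$ on the ball. Outside the ball it is at least $H(0)+N\rho^2/8$ by the convexity of $H$, which is larger still.

Finally, we round the data and the thresholds to rationals. By \eqref{box} the optimum is attained in a box of size $O^*(1)$, so polynomially many bits preserve the gap.
\end{proof}

We can now state the classification. We use the exponential time hypothesis \cite{IPZ01} in its almost-everywhere form: for some $\beta>0$, every algorithm for satisfiability takes at least $2^{\beta h}$ steps on some formula with $h$ clauses, for all large $h$. To solve Problem \eqref{pb} means to solve it to accuracy $\varepsilon$ over a given polyhedron, with $\log(1/\varepsilon)$ counted in the input size.

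\begin{corollary}\label{c:class}
Let $\lambda^n\in\R^n_+$, $n=1,2,\dots$, be rational weight vectors computable in time polynomial in $n$, and let $\kappa_n=\kappa(\lambda^n)$. Consider Problem \eqref{pb} with these weights.
\begin{enumerate}
\item If $\kappa_n$ is bounded, the problem is polynomially solvable.
\item If $\kappa_n\ge n^\delta$ for some $\delta>0$ and all large $n$, the problem is NP-hard. If, in addition, the weights are polynomially bounded integers, it has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\item Under the exponential time hypothesis, polynomial solvability requires $\kappa_n=O(\log n)$, and the problem is solvable in quasi-polynomial time if and only if $\kappa_n\le(\log n)^{O(1)}$.
\item Suppose that $\lambda^n_k=\varphi(k/n)-\varphi((k-1)/n)$ for a continuous non-decreasing function $\varphi$ on $[0,1]$. Then the problem is polynomially solvable if $\varphi$ is concave, and NP-hard otherwise.
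\end{enumerate}
\end{corollary}

\begin{proof}
Items 1 and 2 follow from Theorem \ref{t:main}, after scaling the weights to integers.

In item 3, sufficiency is Theorem \ref{t:main}(a). For necessity we may assume that $\kappa_n$ is unbounded. Suppose that the instances of Theorem \ref{t:main}(b) with at most $n$ points are solved in time $T(n)$. Given a formula with $h$ clauses, find the least $n$ with $\kappa_n\ge20(h+1)$ and apply the reduction. For every $n$, this decides the formulas with $\lfloor\kappa_n/20\rfloor-1$ clauses in time $T(n)+n^{O(1)}$. Hence $\kappa_n=O(\log T(n)+\log n)$.

In item 4, a concave $\varphi$ gives $\kappa_n=0$. Otherwise there are an interval and a slope $\theta$ such that the minimum of $\varphi(t)-\theta t$ on the interval is smaller than its values at both ends. Perturb $\theta$ slightly so that the minimizer $k/n$ over the grid points of the interval is unique. By continuity, for large $n$ it stays at a fixed positive distance from the ends. So there is a dip at $k$ of radius $\Omega(n)$, and item 2 applies.
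\end{proof}

\begin{remark}
Neither exponent in Theorem \ref{t:main} can be improved, beyond a constant factor, for all weights at once. For the sum of the $n/2$ smallest distances we have $\kappa=n$, and $2^{\kappa}$ Weber problems suffice. For the $(s+1)$-st largest distance with $n=sN$, $N\ge2$, we have $\kappa=2s$. In this case let $\K$ be a product of $s$ standard simplices in $\R^N$, cut by one linear equation, and use the demand points given above for $p=\infty$. We have $x_{(s+1)}=0$ exactly when $x$ selects one vertex of each simplex. This is the $s$-SUM problem, which has no $N^{o(s)}$ algorithm under the exponential time hypothesis \cite{PW10}.
\end{remark}

\begin{remark}
The hyperplane in Theorem \ref{t:main}(b) cannot be dropped for all weights. Let $\lambda_k=2^k$, so that $\kappa=n$, and let $\omega_i=1$ and $\K=\R^d$. Move the facility to its nearest demand point, at distance $r$. This lowers $z_{(n)}$ by $r$ and raises every other $z_{(k)}$ by at most $r$. Since $\lambda_n>\Lambda_{n-1}$, some demand point is optimal.
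\end{remark}

\section{Solutions with a fixed relative error}\label{s:5}

The lower bounds concern high accuracy. For a fixed relative error and $1<p<\infty$, there is a finite set of candidates of polynomial size that serves all weights at once. The proof adapts the core-set argument of B\u adoiu, Har-Peled and Indyk \cite{BHI02}. In the unconstrained Euclidean case, such sets were constructed by Shenmaier \cite{Sh22}.

\begin{theorem}
Let $1<p<\infty$, $q=\max\{p,2\}$ and $0<\varepsilon<1$. By solving $n^{O_p(\varepsilon^{-q})}$ convex programs one obtains a set $X\subseteq\K$ such that, for every $x\in\K$, some $x'\in X$ satisfies
\[
\|x'-a_i\|_p\le(1+\varepsilon)\|x-a_i\|_p,\qquad i=1,\dots,n .
\]
In particular, $X$ contains a $(1+\varepsilon)$-approximate solution of Problem \eqref{pb} for all $\lambda\ge0$ and all $\omega$.
\end{theorem}

\begin{proof}
Put $c_p=\min\{1,p-1\}$ and $T=\lceil(2/\varepsilon)^q/c_p\rceil$. For each sequence of indices $i_0,\dots,i_T$, start with $\K_0=\K$. As long as $\K_t$ is nonempty, let $x_t$ be its point nearest to $a_{i_0}$, and set
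\[
\K_{t+1}=\{u\in\K_t:\ (1+\varepsilon)\|u-a_{i_{t+1}}\|_p\le\|x_t-a_{i_{t+1}}\|_p\}.
\]
Let $X$ consist of all the points $x_t$ obtained in this way.

Given $x\in\K$, let $a_{i_0}$ be its nearest demand point, at distance $r$. If $r=0$, then $x_0=x$. Otherwise, whenever $x_t$ violates the required inequality for some index, take that index as $i_{t+1}$. Then $x\in\K_{t+1}$, and
\[
\|x_{t+1}-x_t\|_p\ge\frac{\varepsilon}{1+\varepsilon}\|x_t-a_{i_{t+1}}\|_p>\varepsilon r .
\]
The numbers $r_t=\|x_t-a_{i_0}\|_p$ are non-decreasing and at most $r$, and the midpoint of $x_t$ and $x_{t+1}$ lies in $\K_t$. We apply the uniform convexity inequality \cite{BCL94}
\[
\|\tfrac12(u+v)\|_p^q+c_p\|\tfrac12(u-v)\|_p^q\le\tfrac12(\|u\|_p^q+\|v\|_p^q)
\]
to $u=x_t-a_{i_0}$ and $v=x_{t+1}-a_{i_0}$. It gives $r_{t+1}^q>r_t^q+c_p(\varepsilon r/2)^q$. Hence there are fewer than $T$ violations.
\end{proof}

\section{Conclusions}\label{s:6}

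The number $\kappa(\lambda)$ of critical positions governs the difficulty of the continuous ordered median problem, for all nonnegative weights and in arbitrary dimension. One algorithm solves the whole family with at most $n^{\kappa}$ convex programs of essentially the size needed for monotone weights. Under the exponential time hypothesis, no method designed for particular weights can solve the linearly constrained problem in fewer than $2^{\Omega(\kappa)}$ steps.

Two questions remain open. First, the two exponents differ by a factor $\log n$, so our results do not decide polynomial solvability when $\kappa$ is unbounded but $O(\log n)$. Second, for unconstrained problems our lower bound covers only the norms and weights of Theorem \ref{t:main}(c). A full classification of that case would have to account for the weights that force the facility onto a demand point.

\begin{thebibliography}{99}

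\bibitem{BHI02} M. B\u adoiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. \emph{Proceedings of STOC}, 2002.

\bibitem{BCL94} K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae} 115, 1994.

\bibitem{BR07} S. Benati and R. Rizzi. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. \emph{European Journal of Operational Research} 176, 2007.

\bibitem{BEP13} V. Blanco, S. El Haj Ben Ali and J. Puerto. Minimizing ordered weighted averaging of rational functions with applications to continuous location. \emph{Computers \& Operations Research} 40, 2013.

\bibitem{BMM25} V. Blanco, V. Magron and M. Mart\'inez-Ant\'on. On the complexity of $p$-order cone programs. arXiv:2501.09828, 2025.

\bibitem{BM23} V. Blanco and M. Mart\'inez-Ant\'on. On minimal extended representations of generalized power cones. arXiv:2311.10470, 2023.

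\bibitem{BPE14} V. Blanco, J. Puerto and S. El Haj Ben Ali. Revisiting several problems and algorithms in continuous location with $\ell_\tau$ norms. \emph{Computational Optimization and Applications} 58, 2014.

\bibitem{CRAH22} M. \v Cern\'y, M. Rada, J. Antoch and M. Hlad\'ik. A class of optimization problems motivated by rank estimators in robust regression. \emph{Optimization} 71, 2022.

\bibitem{DN09} Z. Drezner and S. Nickel. Solving the ordered one-median problem in the plane. \emph{European Journal of Operational Research} 195, 2009.

\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IPZ01} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem{Lo83} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

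\bibitem{NP05} S. Nickel and J. Puerto. \emph{Location Theory: A Unified Approach}. Springer, 2005.

\bibitem{OS03} W. Ogryczak and T. \'Sliwi\'nski. On solving linear programs with the ordered weighted averaging objective. \emph{European Journal of Operational Research} 148, 2003.

\bibitem{OT03} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters} 85, 2003.

\bibitem{PW10} M. P\u atra\c scu and R. Williams. On the possibility of faster SAT algorithms. \emph{Proceedings of SODA}, 2010.

\bibitem{Sh15} V. Shenmaier. Complexity and approximation of the smallest $k$-enclosing ball problem. \emph{European Journal of Combinatorics} 48, 2015.

\bibitem{Sh22} V. Shenmaier. Polynomial approximate discretization of geometric centers in high-dimensional Euclidean space. \emph{Advances in Data Analysis and Classification} 16, 2022.

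\end{thebibliography}

\end{document}
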